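# PAC Multi-Agent Reinforcement Learning with Restricted Communication: No Noise Floor and an Optimal Cost of Concurrency

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share a learner can pool their experience, but they must act simultaneously and receive their instructions over imperfect links. For $N$ agents in a discounted MDP with $S$ states, $A$ actions and effective horizon $H$, the PAC guarantee of Raveh and Meir pays for both restrictions. Its accuracy has a floor proportional to the channel noise, and its total cost of exploration contains a term $NSAH^2$. We give an algorithm that has no floor at any noise level. Up to logarithms, it reduces the concurrency term to $NSH^2$ and the worst-case statistical term from $SAH^4/\epsilon$ to $SAH^3/\epsilon$. White downlink noise with parameter $\sigma_c$ adds only $N\sigma_c^2$. We also prove that the statistical and concurrency terms are necessary under perfect communication. The algorithm is therefore minimax optimal up to logarithms over a wide range of parameters, including noise $\sqrt S$ times larger than the whole signal range.

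**Keywords:** Concurrent Reinforcement Learning, PAC Exploration, Noisy Communication, Minimax Bounds

## 1 Introduction

When several reinforcement learning agents work in the same environment and report to a common learner, each can profit from what the others have seen. Two things limit this profit. Agents that act at the same moment may all pay for the same lesson. In addition, what the learner knows must reach them through a channel that distorts it.

Raveh and Meir (2019) gave a PAC analysis of both effects. Their learner broadcasts a $Q$-table, and each agent acts greedily on a corrupted copy. Take rewards in $[0,1]$ and write $H=1/(1-\gamma)$. Their main theorem concerns the accuracy

$$
2(1+3\gamma)H(\Delta Q_c+\sigma_c f)+\epsilon, \tag{1}
$$

where $\sigma_c$ measures additive noise, $\Delta Q_c$ measures quantization noise, and $f\ge1$ is logarithmic. The loss in excess of (1), summed over agents and time, is the total cost of exploration (TCE). They bound it by

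$$
\widetilde O\left(\frac{SAH^2(\sigma^2+\sigma_R^2)}{\epsilon}+NSAH(H+\sigma_R)\right). \tag{2}
$$

Here $\sigma_R^2$ is the variance of the reward noise, and $\sigma^2$ is a Bellman variance that can be of order $H^2$.

Since values are at most $H$, the guarantee is empty once the noise is comparable to a single reward. This floor is inherent in acting greedily on a noisy table. With one state and two rewards that differ by $\sigma_c$, a Gaussian perturbation of $Q^*$ selects the wrong action with constant probability, at a loss of $\sigma_cH$. We keep the broadcast architecture and change what is sent and how it is read.

Our contributions are as follows. *(i)* We remove the floor for every noise level. With white noise on the same table-sized channel, we attain accuracy $\epsilon$ with

$$
\mathrm{TCE}_\epsilon=\widetilde O\left(\frac{SAH^2(v+\sigma_R^2)}{\epsilon}+SH^2\big(A+\sqrt H+N\big)+N\sigma_c^2\right), \tag{3}
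$$

where $v$ is the largest one-step variance of $V^*$, capped at $H$. *(ii)* We show that the cost of concurrency depends only logarithmically on the number of actions and on the reward noise. *(iii)* We prove lower bounds that match the first term of (3) and the term $NSH^2$, up to logarithms.

Concurrent PAC exploration with perfect communication was studied by Guo and Brunskill (2015) and by Pazis and Parr (2016), who introduced the TCE. Their concurrency terms also scale with $NSA$, and we know of no earlier bound for this problem that avoids the product. Dimakopoulou and Van Roy (2018) stressed that concurrent agents should behave diversely, and Chen et al. (2025) bound the regret of a randomized scheme of this kind. In episodic problems, batching yields delay terms and phase counts with no factor of $A$ (Yang et al., 2023; Barnea et al., 2026), but those methods rely on resets. Noisy links have also been treated for bandits (Mayekar et al., 2023; Hanna et al., 2024).

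For one agent, Lattimore and Hutter (2012) showed that a cubic dependence on $H$ is necessary. Zhang, Zhou and Ji (2021) attained the optimal sample complexity for $\epsilon\le1/\mathrm{poly}(S,A,H)$. Zamir et al. (2026) give variance-dependent regret bounds whose lower-order term scales as $S^2A$ in general. Our aim is to retain the optimal statistical rate while removing the floor and settling the dependence on $N$.

## 2 Background, model, and definitions

The environment is an unknown MDP with $S\ge2$ states, $A\ge2$ actions and discount factor $\gamma\in[1/2,1)$. A pair $u=(s,a)$ has mean reward $r(u)\in[0,1]$ and successor law $P_u$. The optimal value functions are $V^*$ and $Q^*$, and

$$
v=\min\Big\{H,\ \max_u \mathrm{Var}_{P_u}(V^*)\Big\}.
$$

The algorithm does not need to know $v$.

At time $t=0,1,\dots$, agent $i\in\{1,\dots,N\}$ is in state $s_{i,t}$ and takes action $a_{i,t}$. There are no resets. The learner receives the pair, its successor and a noisy reward. In each step it may broadcast one vector in $[0,H]^w$, of which every agent receives a noisy copy. The channel of Raveh and Meir has width $w=SA$. As in their model, agents can tell whether the learner is transmitting.

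Let $\mathcal F_t$ be the history up to the arrival at the states of time $t$, and let $E_t=E[\,\cdot\mid\mathcal F_t]$. The value of agent $i$'s non-stationary policy and the total cost of exploration are

$$
V^i_t=E_t\sum_{h\ge0}\gamma^h r(s_{i,t+h},a_{i,t+h}),\qquad
\mathrm{TCE}_\epsilon=\sum_{i=1}^N\sum_{t\ge0}\big(V^*(s_{i,t})-V^i_t-\epsilon\big)_+ .
$$

At most $2\,\mathrm{TCE}_{\epsilon/2}/\epsilon$ agent-steps fail to be $\epsilon$-optimal. With the gaps $\Delta_{i,t}=V^*(s_{i,t})-Q^*(s_{i,t},a_{i,t})$, the Bellman equation gives

$$
V^*(s_{i,t})-V^i_t=E_t\sum_{h\ge0}\gamma^h\Delta_{i,t+h}. \tag{4}
$$

## 3 Coarse-to-fine PAC exploration

The learner maintains an optimistic table $Q$ that only decreases. It rounds the table at several resolutions and marks the entries that are still uncertain at each one. Corrections to coarse tables are sent first, as in successive refinement (Equitz and Cover, 1991). At a given state, the agents find the coarsest resolution at which a leading action is uncertain. They then divide themselves among all such actions.

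Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, set

$$
\eta=\frac{\epsilon}{100H},\qquad J=\Big\lceil\log_2\frac H\eta\Big\rceil,\qquad \tau_j=2^{-j}H,\qquad
L=8\Big\lceil C_0\ln\frac{SAH^2(1+\sigma_R)}{\epsilon\delta}\Big\rceil .
$$

The sample sizes used are $L,2L,4L,\dots,k$, where $k$ is the first that is at least $SL(H+\sigma_R)^2/\eta^2$. The *level* $n(u)$ is the largest of these sizes not exceeding the number of visits to $u$, or $0$ if there is none.

For a level $n\ge L$, let $\hat P_{u,n}$ be the empirical law of the first $n$ successors of $u$. Following Pazis et al. (2016), let $\hat r_{u,n}$ be the median of means of the first $n$ rewards, using $L/8$ consecutive groups of equal size. Put $x_n=\sqrt{L/n}$ and $\psi(p)=\sqrt{p(1-p)}$. For a law $P$ and a function $f$ from states to $[0,H]$, put

$$
\Lambda(P,f)=\int_0^H\psi\big(P\{f>y\}\big)\,dy .
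$$

The bonus and the optimistic backup are

$$
\beta_{u,n}(V)=\sigma_Rx_n+Hx_n^2+2x_n\Lambda(\hat P_{u,n},V),\qquad
U_{u,n}(V)=\hat r_{u,n}+\gamma\hat P_{u,n}V+\beta_{u,n}(V).
$$

Both are $+\infty$ at level $0$.

Time is divided into *slots* of $D$ steps, with $D$ specified in Section 4. A packet formed at the end of one slot is sent during the next, and is in force during the slot after that.

**Algorithm 1 (learner).** Initialize $Q\equiv H$ and $c_j=\bar c_j\equiv2^{j+1}+1$ for $1\le j\le J$. Always let $V(s)=\max_aQ(s,a)$. At the end of each slot:

1. Update the levels $n(u)$.
2. While some $u$ satisfies $\max\{0,U_{u,n(u)}(V)\}<Q(u)-\eta$, set $Q(u)\leftarrow\max\{0,U_{u,n(u)}(V)\}$.
3. For every scale $j$ and pair $u$, set
$$c_j(u)\leftarrow\min\Big\{c_j(u),\ 2\lceil Q(u)/\tau_j\rceil+\mathbf 1\{\beta_{u,n(u)}(V)>\tau_j\}\Big\}.$$
4. Call $(j,u)$ *pending* if $\bar c_j(u)\ne c_j(u)$. If nothing is pending, stay silent and skip step 5. Otherwise select $A$ pending entries in order of increasing $j$, or all of them if there are fewer, and set $\bar c_j(u)\leftarrow c_j(u)$ for each.
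5. Send the selected records $(j,u,c_j(u))$ and the *depth* $d$. This is the largest $d\in\{0,\dots,J\}$ such that $\bar c_j=c_j$ for all $1\le j\le d$.

**Algorithm 2 (agent $i$).** Keep copies of $\bar c_1,\dots,\bar c_J$ and of $d$, starting from $d=J$. Let $\bar c_0\equiv0$. In state $s$ at time $t$:

1. Let $j$ be the smallest scale in $\{1,\dots,d\}$ for which $\max_a\bar c_j(s,a)$ is odd. If there is none, let $j=d$.
2. List $C=\operatorname{argmax}_a\bar c_j(s,a)$ in a fixed order, numbered from $0$. Play element $(Nt+i)\bmod|C|$.

Every packet can be padded to a fixed length of $M=O(AL)$ bits.

## 4 Exploration bounds under communication noise

We order the samples by time, and then by agent.

**Assumption 1.** Given everything that precedes it, a sample from $u$ has a successor with law $P_u$, and a received reward with mean $r(u)$ and variance at most $\sigma_R^2$.

If rewards depend on the successor, our $\sigma_R^2$ includes that variation, which adds at most $1/4$.

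**Assumption 2.** Each coordinate that an agent receives equals the transmitted coordinate plus $Z+Z'$. The term $Z'$ is arbitrary, subject to $|Z'|\le H/4$. Given the earlier steps and the transmitted vector, $Z$ is centered and sub-Gaussian with parameter $\sigma_c$. We call the noise *white* if this also holds given the earlier coordinates of the same received vector.

This covers the noise of Raveh and Meir when their independence assumption is understood to mean that each transmission has fresh noise. Their centered quantization term, of any size, can be included in $Z$ by adding $\Delta Q_c$ to $\sigma_c$. Their averaging over neighboring agents may be used to reduce $\sigma_c$, but we do not need it.

Let $\delta_0=\delta\eta/(2H)$. Each bit is sent as $0$ or $H$ and repeated

$$
\nu=\max\Big\{1,\ \Big\lceil\frac{32\sigma_c^2}{H^2}\ln\frac{2^{J+5}NMSA}{\delta_0}\Big\rceil\Big\}
$$

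times. An agent compares the average of the copies with $H/2$. In general the copies are sent in different steps, and $D=\nu\lceil M/w\rceil$. For white noise they may share a step, and $D=\lceil\nu M/w\rceil$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,H]$, $\delta\in(0,1)$, $N\ge1$ and $\sigma_c\ge0$, Algorithms 1 and 2 satisfy, with probability at least $1-\delta$,*

$$
\mathrm{TCE}_\epsilon=\widetilde O\left(\frac{SAH^2(v+\sigma_R^2)}{\epsilon}+SH^2\big(A+\sqrt H+ND\big)\right).
$$

*The notation hides powers of $\ln\big(NSAH^2(1+\sigma_R)/(\epsilon\delta)\big)$.*

**Proof sketch.** The full proof is in Appendix A. As in Zhang, Zhou and Ji (2021), we bound the total Bellman residual above a small tolerance and then convert it to a PAC guarantee. The conversion costs a factor $H$.

An action chosen at scale $j$ has residual $O(\tau_j)$, apart from exceptional estimation errors. At each state, the maximum of $c_j$ takes $O(H/\tau_j)$ values. While it stays fixed, the set $C$ only shrinks. Because the agents are spread evenly over $C$, their redundant visits form a harmonic sum of size $\widetilde O(ND)$. Each state and scale therefore costs $\widetilde O(NDH)$.

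A backlog leaves the agents at depth $d<J$ for only $O(SH/\tau_d)$ slots, so its total cost is of the same order. The remaining visits are bounded by a variance argument. To handle the dependence of $V$ on the samples, we use the fact that its level sets are nested over time. $\square$

## 5 Noise tolerance and optimality

### 5.1 The price of noise

Substituting the two choices of $D$ into Theorem 1 gives the following.

**Corollary 2.** *For white noise and $w=SA$, bound (3) holds with probability at least $1-\delta$. For arbitrarily correlated coordinates and any $w\ge A$, it holds with $NS\sigma_c^2$ in place of $N\sigma_c^2$.*

Thus one row of the table per step suffices, and noise of order $H$ then changes only logarithmic factors. On the full white channel, the same is true up to $\sigma_c=H\sqrt S$. In comparison, (1) exceeds $H$ once $\sigma_c\ge1/5$.

### 5.2 The price of concurrency

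A *central controller* sees every sample as soon as the learner would, and dictates every action without error. It can simulate any protocol that uses rewards only through the learner's copies. When $\sigma_R=0$, this includes all protocols.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $S\ge6\lceil H\rceil$, $A\ge2$, $N\ge1$, $1\le v\le H$, $\sigma_R\ge0$ and $0<\epsilon\le cH$. For every central controller, there are initial states and an MDP with $\max_u\mathrm{Var}_{P_u}(V^*)\le v$ and Gaussian reward noise of variance $\sigma_R^2$ such that, with probability at least $c$,*

$$
\mathrm{TCE}_\epsilon\ \ge\ c\left(\frac{SAH^2(v+\sigma_R^2)}{\epsilon}+\frac{NSH^2}{\ln(2N)}\right).
$$

**Proof sketch.** The first term comes from a standard testing argument. For the second, we use a periodic combination lock that keeps all agents in phase. In $H$ steps, the whole team discovers only $O(\ln 2N)$ new states on average. The details are in Appendix B. $\square$

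Suppose that $S\ge6\lceil H\rceil$, $\epsilon\le cH$ and $\delta<c$, and that either $N\ge\sqrt H$ or $\epsilon\le A\sqrt H$. On the full white channel with $\sigma_c\le H\sqrt S$, Corollary 2 and Theorem 3 with $v=H$ show that the minimax TCE over these protocols is

$$
\widetilde\Theta\left(\frac{SAH^2(H+\sigma_R^2)}{\epsilon}+NSH^2\right).
$$

This is also the rate under perfect communication.

## 6 Closing remarks

Downlink noise need not limit the accuracy of cooperative exploration, and the cost of acting concurrently is $NSH^2$ up to logarithms. Our scheme asks somewhat more of the system than that of Raveh and Meir: the agents decode packets, know their own indices and store logarithmically many tables. Two questions remain open here. We have not shown that $N\sigma_c^2$ is optimal when $\sigma_c\gg H\sqrt S$. Our bound also contains a term $SH^{5/2}$ that the lower bound does not match, although it can dominate only when $A$ and $N$ are both below $\sqrt H$.

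## Appendix A. Efficient PAC proofs

We use several established ideas: decreasing optimistic tables (Strehl et al., 2006), monotone variance-sensitive backups (Zhang, Ji and Du, 2021), and the total variance argument (Lattimore and Hutter, 2012; Azar et al., 2017). Lemma 5 takes one union bound jointly over all pairs, in the spirit of the sample profiles of Zhang et al. (2024). Our union is over orderings of the states.

### A.1 Definitions

Let $\ell=\lceil\log_2k\rceil=O(L)$. It bounds the number of positive levels, as well as $J$, $\ln k$ and $\ln(1+H/\eta)$. Note that $\eta/2<\tau_J\le\eta$.

If a pair is visited finitely often, complete its sample sequence with independent successors and exact mean rewards. By Assumption 1 and optional skipping, the successor sequences are then i.i.d. and independent across pairs. The reward errors of each pair are martingale differences.

For $p,q\in[0,1]$, let $\angle(p,q)=|\arcsin\sqrt p-\arcsin\sqrt q|$. Under the substitution $p=\sin^2\vartheta$ we have $\psi(p)=\frac12\sin2\vartheta$. Taylor's theorem therefore shows that $\angle(p,q)\le x$ implies

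$$
|p-q|\le\min\{x,\ 2x\psi(p)+x^2\},\qquad|\psi(p)-\psi(q)|\le x. \tag{5}
$$

For an ordering $\pi$ of the states, let $X_{u,n}(\pi)$ be the maximum of $\angle(\hat P_{u,n}(I),P_u(I))$ over its initial segments $I$. Fix an ordering $\pi^*$ by decreasing $V^*$. Let $\mathcal E$ be the event that the following hold at all positive levels $n$:

- **(E1)** Every agent decodes every packet correctly.
- **(E2)** $|\hat r_{u,n}-r(u)|\le\sigma_Rx_n$ for all $u$.
- **(E3)** $X_{u,n}(\pi^*)\le x_n$ for all $u$.
- **(E4)** $\sum_u nX_{u,n}(\pi)^2\,\mathbf 1\{X_{u,n}(\pi)>x_n\}\le SL$ for every ordering $\pi$.

### A.2 Space, computational and communication bounds

The learner stores at most $k$ samples per pair and makes at most $SAH/\eta$ updates in step 2 during the whole run. Evaluating $\Lambda$ requires only sorting the states. An agent stores $J$ tables and one packet, and chooses an action in $O(AJ)$ operations. Space and per-step computation are therefore polynomial.

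**Lemma 4.** *At most $2^{J+3}SA$ packets are sent. For each $d<J$, at most $2^{d+4}S$ packets have depth $d$. When the learner stays silent, the most recent depth is $J$.*

**Proof.** Each record strictly lowers a nonnegative integer $\bar c_j(u)$. Hence the number of records with scale at most $j$ is at most $SA\sum_{j'=1}^j(2^{j'+1}+1)\le2^{j+3}SA$. Every packet contains a record. A packet of depth $d<J$ leaves an entry of scale $d+1$ pending, so it contains $A$ records of scale at most $d+1$. This proves both counts.

The tables $c_j$ only decrease, so a pending entry stays pending until it is sent. A packet of depth below $J$ is thus always followed by another packet. $\square$

### A.3 Sample complexity bounds

**Lemma 5.** $\Pr(\mathcal E)\ge1-\delta_0$.

**Proof.** A bit is misread only if the average of its $Z$ terms has magnitude at least $H/4$. This has probability at most $2\exp(-\nu H^2/(32\sigma_c^2))$. By Lemma 4 and the choice of $\nu$, (E1) fails with probability at most $\delta_0/2$.

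Given the earlier groups, Chebyshev's inequality shows that a group mean errs by more than $\sigma_Rx_n$ with probability at most $1/8$. The median errs by that much only if at least half of the groups do. This has probability at most $2^{L/8}8^{-L/16}=2^{-L/16}$.

By Jensen's inequality, the Bernoulli divergence satisfies

$$
\mathrm{kl}(p,q)\ge-2\ln\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)=-2\ln\cos\angle(p,q)\ge\angle(p,q)^2 .
$$

For fixed $\pi$ and $n$, Chernoff's bound now shows that $Y_u=nX_{u,n}(\pi)^2$ obeys $\Pr(Y_u>y)\le2Se^{-y}$. This handles (E3). Integrating the tail gives

$$
E\exp\big(\tfrac12Y_u\mathbf 1\{Y_u>L\}\big)\le1+4Se^{-L/2}\le1+\frac1{SA}.
$$

The $Y_u$ are independent, so the inequality in (E4) fails for this $\pi$ and $n$ with probability at most $e^{1-SL/2}$.

There are at most $S^S$ orderings. The total failure probability of (E2)–(E4) is therefore at most

$$
SA\ell\,2^{-L/16}+2S^2A\ell\,e^{-L}+e\ell\,(Se^{-L/2})^S .
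$$

This is at most $\delta_0/2$ when $C_0$ is large enough. $\square$

From here through Lemma 9, we work on $\mathcal E$.

**Lemma 6.** *If $V^*\le V\le H$, then $U_{u,n}(V)\ge Q^*(u)$. Consequently $Q\ge Q^*$ throughout the run, and $Q(u)\le U_{u,n(u)}(V)+\eta$ after step 2.*

**Proof.** The function $g(p)=\min\{1,p+2x_n\psi(p)+x_n^2\}$ is concave and is maximal at $p=1$. It is therefore nondecreasing. By (E2), (E3) and (5),

$$
U_{u,n}(V)\ge r(u)+\gamma\int_0^Hg\big(\hat P_{u,n}\{V^*>y\}\big)\,dy\ge r(u)+\gamma P_uV^* .
$$

The other claims follow by induction over the updates and from the stopping rule. $\square$

We next deal with the dependence of $V$ on the samples. Write $W=V-V^*\ge0$. Fix a threshold $y$, and let $V$ range over the finitely many value functions held during the run, including those inside step 2. The sets $\{V>y\}$ are nested, so they are initial segments of a single ordering $\pi_y$. Likewise, the sets $\{W>y\}$ are initial segments of an ordering $\pi'_y$. Both orderings can be chosen piecewise constant in $y$. Define

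$$
X_{u,n}(y)=\max\{X_{u,n}(\pi_y),X_{u,n}(\pi'_y)\},\qquad\mathcal B_{u,n}=\{y\in[0,H]:X_{u,n}(y)>x_n\},
$$

$$
z_u=\sum_n|\mathcal B_{u,n}|,\qquad\omega_{u,n}=\int_{\mathcal B_{u,n}}X_{u,n}(y)^2\,dy,
$$

where $|\cdot|$ is Lebesgue measure. Each nonzero summand in (E4) exceeds $L$. Applying (E4) to both orderings and integrating over $y$ gives

$$
\sum_uz_u\le2\ell SH,\qquad\sum_{u,n}n\,\omega_{u,n}\le2\ell LSH. \tag{6}
$$

When $u$ and $n$ are clear we omit them, and write

$$
\mu(V)=r+\gamma PV,\qquad\hat\mu(V)=\hat r+\gamma\hat PV,\qquad b(f)=\sigma_Rx+Hx^2+2x\Lambda(P,f).
$$

Let $\mathrm{sd}(f)$ be the standard deviation under $P$, and let $\mathrm{md}(f)=P|f-Pf|$.

**Lemma 7.** *For every $V$ held during the run, every positive level, every $\theta>0$ and every $f$ with values in $[0,H]$,*

$$
|\hat\mu(V)-\mu(V)|\le\min\{\beta(V),b(V)\}+z, \tag{7}
$$

$$
\beta(V)\le3b(V)+\min\{z,2\omega\},\qquad b(V)\le3\beta(V)+z, \tag{8}
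$$

$$
\hat\mu(V)-\mu(V)\le b(V^*)+b(W)+\theta\,\mathrm{md}(W)+(1+1/\theta)\,\omega, \tag{9}
$$

$$
b(f)\le\sigma_Rx+3Hx^2+2\ell x\,\mathrm{sd}(f). \tag{10}
$$

**Proof.** Let $p_y=P\{V>y\}$ and $\hat p_y=\hat P\{V>y\}$. Outside $\mathcal B$, (5) gives

$$
|\hat p_y-p_y|\le2x\min\{\psi(p_y),\psi(\hat p_y)\}+x^2.
$$

On $\mathcal B$ the difference is at most $1$. Integration and (E2) give (7).

Similarly, $2x|\psi(\hat p_y)-\psi(p_y)|$ is at most $2x^2$ outside $\mathcal B$, and at most $\min\{1,2X(y)^2\}$ on it. Thus $|\beta-b|\le2Hx^2+\min\{z,2\omega\}$. Since $Hx^2\le\min\{\beta,b\}$, we obtain (8).

For (9), split $V=V^*+W$. By (E2) and (E3), the reward and $V^*$ contribute at most $b(V^*)$. The thresholds of $W$ outside $\mathcal B$ contribute at most $b(W)$. With $q_y=P\{W>y\}$, each threshold in $\mathcal B$ contributes at most

$$
2X(y)\psi(q_y)+X(y)^2\le\theta q_y(1-q_y)+(1+1/\theta)X(y)^2 .
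$$

Bounding $q_y(1-q_y)$ by $q_y$ above $PW$ and by $1-q_y$ below it shows that its integral is at most $\mathrm{md}(W)$.

Finally, Chebyshev's inequality gives $\psi(P\{f>y\})\le\min\{1/2,\ \mathrm{sd}(f)/|y-Pf|\}$. Splitting the integral at $|y-Pf|=Hx$ yields $\Lambda(P,f)\le Hx+2\,\mathrm{sd}(f)\ln(1/x)$. As $2\ln(1/x)\le\ell$, this proves (10). $\square$

For a visit to $u=(s,a)$, the symbols $Q,V,n,c_j,d$ now denote the quantities in force. These are the ones computed two slots earlier, or the initial ones during the first two slots. Let $j$ and $C$ be the scale and set used by Algorithm 2. Within a slot, they depend only on $s$. The *residual* of the visit is $\rho=V(s)-\mu(V)$.

Because $Q$ decreases, $c_j(u)-2\lceil Q(u)/\tau_j\rceil$ is $0$ or $1$. It is $0$ exactly when the bonus was at most $\tau_j$ at some execution of step 3 with the present value of $\lceil Q(u)/\tau_j\rceil$. In particular, an odd entry has current bonus above $\tau_j$. Every visit therefore satisfies

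$$
V(s)-Q(u)\le\tau_j,\qquad\tau_j\le\tau_d+\beta(V). \tag{11}
$$

**Lemma 8.** *A visit to $u$ at scale $j$ has $\rho\le O(\tau_j+z_u)$.*

**Proof.** For $j\le1$, use $\rho\le H$. Let $j\ge2$ and $\tau=\tau_{j-1}>\eta$.

The chosen action maximizes $\lceil Q(s,\cdot)/\tau_j\rceil$, and hence also $\lceil Q(s,\cdot)/\tau\rceil$. The maximum of $c_{j-1}(s,\cdot)$ is even, so $c_{j-1}(u)$ is even. At some execution of step 3, the learner therefore held a table $Q'$, a value function $V'\ge V$ and a positive level $n'\le n$ such that

$$
\beta_{n'}(V')\le\tau,\qquad Q'(u)\le Q(u)+\tau .
$$

The entry $Q'(u)$ is either $H$ or a backup of some earlier $V''\ge V'$. In both cases $Q'(u)\ge\mu(V')-z$, by (7) and the monotonicity of $\mu$. Since $\gamma\ge1/2$,

$$
P(V'-V)\le2\big(\mu(V')-\mu(V)\big)\le2\big(Q(u)-\mu(V)+\tau+z\big). \tag{12}
$$

We have $|\psi(p)-\psi(q)|\le\sqrt{|p-q|}$, and $2x\sqrt y\le16x^2+y/16$ for $y\ge0$. Together with (8) and $Hx_{n'}^2\le\tau$, these give

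$$
b_n(V)\le b_{n'}(V)\le b_{n'}(V')+16Hx_{n'}^2+\frac{P(V'-V)}{16}\le19\tau+z+\frac{P(V'-V)}{16}.
$$

Lemma 6, (7) and (8) imply $Q(u)-\mu(V)\le\eta+4b_n(V)+2z$. Substituting the last display and (12), we get

$$
Q(u)-\mu(V)\le\eta+76\tau+6z+\tfrac12\big(Q(u)-\mu(V)+\tau+z\big).
$$

Rearranging and applying (11) completes the proof. $\square$

To absorb the fluctuations of $W$, we use the convex function $\varphi$ defined by

$$
\varphi(0)=0,\qquad\varphi'(y)=1+\frac{\ln(1+y/\eta)}{\ell}.
$$

On $[0,H]$ we have $1\le\varphi'\le2$. For a visit, let $\kappa=P\varphi(W)-\varphi(PW)\ge0$.

The second derivative of $\varphi$ is at least $1/(2\ell H)$ on $[0,H]$, and at least $1/(\ell(PW+\eta))$ on $[0,PW]$. Expanding about $PW$ and using $P(PW-W)_+=\mathrm{md}(W)/2$ gives

$$
\mathrm{sd}(W)^2\le4\ell H\kappa,\qquad\mathrm{md}(W)^2\le8\ell(PW+\eta)\kappa. \tag{13}
$$

If $v=0$, all variances of $V^*$ vanish, and we read $\mathrm{Var}(V^*)/v$ as $0$ below.

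**Lemma 9.** *There are charges $e_{i,t}\ge0$ such that every visit satisfies*

$$
\rho\le7\eta+\frac\eta v\mathrm{Var}_P(V^*)+\frac{PW}{2H}+\frac\kappa4+e_{i,t}. \tag{14}
$$

*Their sum is at most a deterministic quantity*

$$
\Gamma=\widetilde O\Big(\frac{SA(v+\sigma_R^2)}{\eta}+SH\big(A+\sqrt H+ND\big)\Big).
$$

**Proof.** Call a slot *regular for $u$* if the level of $u$ at its end equals the level in force during it. Each level increase makes at most two slots irregular. Every pair thus has at most $2\ell$ irregular slots.

*Irregular slots.* Charge $e_{i,t}=\rho_+$, which is $O(\tau_j+z_u)$ by Lemma 8. A slot contains $ND$ visits. By (6), the $z_u$ terms total $O(\ell^2NDSH)$.

Within a slot, $Nt+i$ runs through $ND$ consecutive integers. Each action of $C$ is therefore played at $s$ at most $1+ND/|C|$ times. The summand $1$ contributes $O(\ell SAH)$ to the total of the $\tau_j$ terms.

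For the other summand, fix $s$, $j$ and the value of $\max_a\bar c_j(s,a)$. The corresponding sets $C$ decrease over time. Rank their actions from the last to leave to the first, breaking ties arbitrarily. The action of rank $q$ belongs only to sets of size at least $q$. Summed over actions and their irregular slots, $1/|C|$ is thus at most $2\ell(1+\ln A)$.

The maximum has at most $2^{j+1}+2\le4H/\tau_j$ possible values. The remaining charge is therefore of order at most

$$
ND\cdot S\sum_{j=0}^J\tau_j\cdot\frac{4H}{\tau_j}\cdot2\ell(1+\ln A)=\widetilde O(NDSH).
$$

*Regular slots at level $0$.* Each pair has fewer than $L$ such visits. Charging $H$ for each costs at most $SAHL$.

*Regular slots at a positive level.* Lemma 6 and (11) give

$$
\rho\le2\eta+\tau_d\mathbf 1\{d<J\}+2\beta(V)+\hat\mu(V)-\mu(V). \tag{15}
$$

Include $\tau_d\mathbf 1\{d<J\}$ in the charge. By Lemma 4, these terms total at most $16JNDSH$.

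At level $k$, (E4) shows that $x_k$ and every $X_{u,k}(y)$ are at most $\sqrt{SL/k}\le\eta/(H+\sigma_R)$. Hence $\beta\le2\eta$, and (5) and (E2) give $|\hat\mu-\mu|\le\eta$. So (14) holds with no further charge.

At a level $L\le n<k$, take $\theta=1/(8\sqrt{\ell H})$. Inequalities (8)–(10) and $\mathrm{sd}(V)\le\mathrm{sd}(V^*)+\mathrm{sd}(W)$ give

$$
2\beta+\hat\mu-\mu\le8\sigma_Rx+24Hx^2+14\ell x\big(\mathrm{sd}(V^*)+\mathrm{sd}(W)\big)+\theta\,\mathrm{md}(W)+(5+1/\theta)\,\omega .
$$

By (13) and the arithmetic-geometric mean inequality,

$$
\begin{aligned}
8\sigma_Rx&\le\eta+16\sigma_R^2x^2/\eta,\\
14\ell x\,\mathrm{sd}(V^*)&\le(\eta/v)\mathrm{Var}_P(V^*)+49\ell^2vx^2/\eta,\\
14\ell x\,\mathrm{sd}(W)&\le\kappa/8+1568\,\ell^3Hx^2,\\
\theta\,\mathrm{md}(W)&\le(PW+\eta)/(2H)+\kappa/16 .
\end{aligned}
$$

Thus (14) follows from (15) with an additional charge

$$
O\left(\Big(\frac{\ell^2(v+\sigma_R^2)}{\eta}+\ell^3H\Big)\frac Ln+\sqrt{\ell H}\,\omega_{u,n}\right).
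$$

During its regular slots at level $n$, the visit count of $u$ stays in $[n,2n)$. There are consequently at most $n$ such visits. Summing over $u$ and $n$ and using (6) gives $\widetilde O\big(SA(v+\sigma_R^2)/\eta+SAH+SH^{3/2}\big)$. $\square$

**Proof of Theorem 1.** Let $\bar\gamma=\gamma+1/(2H)=1-1/(2H)$.

*One step.* Consider a visit on $\mathcal E$, with gap $\Delta$. Put $\zeta=7\eta+(\eta/v)\mathrm{Var}_P(V^*)+e_{i,t}$. Since $\rho=W(s)+\Delta-\gamma PW$, (14) reads

$$
\bar\gamma PW-W(s)\ge\Delta-\zeta-\kappa/4 .
$$

Convexity and $1\le\varphi'\le2$ imply $\varphi(\bar\gamma PW)-\varphi(W(s))\ge\Delta-2\zeta-\kappa/2$. Also,

$$
\bar\gamma P\varphi(W)=\bar\gamma\varphi(PW)+\bar\gamma\kappa\ge\varphi(\bar\gamma PW)+\kappa/2 .
$$

Combining the two,

$$
\Delta\le2\zeta+\bar\gamma P\varphi(W)-\varphi(W(s)). \tag{16}
$$

*Adapted charges.* The values $V^i_t$ also average over futures outside $\mathcal E$, so we now work on the whole probability space. Let $V_t$ be the learner's value function in force at time $t$, with $V_{-1}=V_0$, and let $W_t=(V_t-V^*)_+$. Let $P_{i,t}$ be the successor law of agent $i$'s pair, and put $v_{i,t}=\mathrm{Var}_{P_{i,t}}(V^*)$. Define

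$$
\xi_{i,t}=\Big[\Delta_{i,t}-14\eta-\frac{2\eta}vv_{i,t}-\bar\gamma P_{i,t}\varphi(W_t)+\varphi(W_t(s_{i,t}))\Big]_++2(V_{t-1}-V_t)(s_{i,t}).
$$

This variable is $\mathcal F_t$-measurable and lies in $[0,5H]$. Each coordinate of $V_t$ falls by at most $H$ in total. By (16) and Lemma 9, on $\mathcal E$,

$$
\sum_{i,t}\xi_{i,t}\le\Gamma':=2\Gamma+2NSH. \tag{17}
$$

*Telescoping.* Fix an agent and omit its index. Put $G_t=E_t\sum_h\bar\gamma^h\Delta_{t+h}$, which bounds the loss (4). Since $\varphi$ is 2-Lipschitz,

$$
P_t\varphi(W_t)\le E_t\big[\varphi(W_{t+1}(s_{t+1}))+2(V_t-V_{t+1})(s_{t+1})\big].
$$

The potential terms therefore telescope, leaving

$$
G_t\le28H\eta+\frac{2\eta}vE_t\sum_h\bar\gamma^hv_{t+h}+E_t\sum_h\bar\gamma^h\xi_{t+h}.
$$

If $v<H$, then $v_{t+h}\le v$ and the middle term is at most $4H\eta$. If $v=H$, the inequality $V^*(s_t)\le1+\Delta_t+P_tV^*$ gives

$$
v_t\le E_t\big[V^*(s_{t+1})^2\big]-V^*(s_t)^2+2H(1+\Delta_t).
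$$

The expected discounted sum of variances is then at most $5H^2+2HG_t$. As $\eta\le1/100$, the middle term is at most $10H\eta+G_t/2$. In both cases,

$$
G_t\le76H\eta+2E_t\sum_h\bar\gamma^h\xi_{t+h}. \tag{18}
$$

*Summing over time.* Let $T$ be the first time at which $\sum_{t\le T}\sum_i\xi_{i,t}>\Gamma'$. By (17) and Lemma 5, $\Pr(T<\infty)\le\delta_0$. Doob's maximal inequality shows that, with probability at least $1-\delta/2$,

$$
\Pr(T<\infty\mid\mathcal F_t)\le\eta/H\quad\text{for all }t.
$$

On this event, the terms of (18) with $t+h\ge T$ contribute at most $2\cdot2H\cdot5H\cdot\eta/H=20H\eta$. Since $96H\eta<\epsilon$,

$$
\mathrm{TCE}_\epsilon\le2\sum_tY_t,\qquad Y_t=E_t\sum_h\bar\gamma^h\sum_i\xi_{i,t+h}\mathbf 1\{t+h<T\}.
$$

The $Y_t$ are nonnegative and adapted, and the definition of $T$ gives $E_t\sum_{t'\ge t}Y_{t'}\le2H\Gamma'$. We finish with the classical moment argument of Khasminskii. For every integer $p\ge1$, successive conditioning yields

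$$
E\Big(\sum_tY_t\Big)^p\le p!\,E\sum_{t_1\le\dots\le t_p}Y_{t_1}\cdots Y_{t_p}\le p!\,(2H\Gamma')^p .
$$

Hence $E\exp\big(\sum_tY_t/(4H\Gamma')\big)\le2$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\mathrm{TCE}_\epsilon\le8H\Gamma'\ln(4/\delta).
$$

Substituting $\Gamma'$ and $\eta$ proves the theorem. $\square$

## Appendix B. Lower bound proofs

Let $\bar H=\lceil H\rceil$. We draw the MDP and the initial states at random, and use the following reduction.

**Lemma 10.** *Suppose that the loss (4) never exceeds $B$, and that*

$$
\sum_i\sum_{\bar H\le t<T}E\Delta_{i,t}\ge\alpha NTB/H .
$$

*If $\epsilon\le\alpha B/8$, then some fixed instance has $\mathrm{TCE}_\epsilon\ge\alpha NTB/8$ with probability at least $\alpha/4$.*

**Proof.** Let $Y\le NTB$ be the sum of the losses over all agents and all $t<T$. By (4), a gap at time $t\in[\bar H,T)$ enters $EY$ with weight $\sum_{h\le t}\gamma^h\ge H/2$. Hence $EY\ge\alpha NTB/2$, and so $\Pr(Y\ge\alpha NTB/4)\ge\alpha/4$. Finally, $\mathrm{TCE}_\epsilon\ge Y-NT\epsilon$. Averaging over instances gives the claim. $\square$

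In each construction below, the *keys* are independent, uniformly random actions.

### B.1 The concurrency term

*A line.* Arrange the states in a line, with all agents at its start. Every action advances one state, and the last state is absorbing. The key of a state pays $1$, and other actions pay $0$.

At each time $t<S$, all agents meet a new key, so $E\Delta_{i,t}\ge1/2$. Lemma 10 applies with $B=H$, $T=S$ and $\alpha=1/4$, and gives

$$
\mathrm{TCE}_\epsilon=\Omega(NSH). \tag{19}
$$

Put $\lambda=\log_2N+3$. If $\bar H<8\lambda$, then (19) already gives $\Omega(NSH^2/\lambda)$. We therefore assume $\bar H\ge8\lambda$.

*A periodic lock.* Form a corridor of $\lfloor S/(3\bar H)\rfloor\ge2$ segments, each with $\bar H$ states. Its length $m$ is at least $S/6$. All agents start at its first state. The key of a corridor state pays $1$ and advances the agent. The corridor ends in an absorbing state that pays $1$.

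A wrong action at position $q\in\{0,\dots,\bar H-1\}$ of a segment returns the agent to the start of that segment after exactly $2\bar H-q$ unrewarded steps. This requires $2\bar H-1$ countdown states per segment, so at most $S$ states are used. Any others are unreachable.

The MDP is deterministic, and $V^*=H$ along the corridor. A wrong action has gap at least $(1-\gamma^{\bar H})H\ge H/2$.

Divide time into periods of length $\bar H$. Position $q$ of a segment can be occupied only at times congruent to $q$ modulo $\bar H$. The corridor states first visited during a given period are therefore visited at consecutive times.

At the first visit to a state, its key is uniform given the past. In expectation, at most half of the agents present advance. The probability that a period discovers more than $j$ corridor states is thus at most $N2^{-j}$. The expected number discovered is at most $\sum_{j\ge0}\min\{1,N2^{-j}\}\le\lambda$.

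Take $K=\lfloor m/(2\lambda)\rfloor\ge8$ periods, and let $T=K\bar H$. With probability at least $1/2$, fewer than $2K\lambda\le m$ corridor states are visited before time $T$. On this event no agent completes the corridor, and each completes at most $2K\lambda/\bar H\le K/4$ segments.

A successful attempt at a segment takes one period, and a failed attempt takes two. Each agent therefore fails at least $3K/8$ times. At least $3K/8-1\ge K/4$ of these failures occur in $[\bar H,T)$.

The expected sum of gaps over this interval is at least $NKH/16\ge NT/32$. Lemma 10 with $B=H$ and $\alpha=1/32$ now gives

$$
\mathrm{TCE}_\epsilon=\Omega(NTH)=\Omega(NSH^2/\lambda).
$$

### B.2 The statistical term

We adapt the two-state constructions of Jaksch et al. (2010) and Lattimore and Hutter (2012) to $N$ agents. Put

$$
S'=\lfloor S/2\rfloor,\qquad g=\frac{64\epsilon}H,\qquad\chi=\frac{128g^2}{\max\{v,\sigma_R^2\}} .
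$$

For small $c$ we have $g\le1/64$ and $\chi\le1/32$. Each state carries one of $S'$ labels, and each label has a key. Every agent's label is drawn uniformly and independently at every time.

If $\sigma_R^2\ge v$, the state is just its label. The key pays $g$, and other actions pay $0$. Then $V^*$ is constant. The divergence from a non-key sample to a key sample is $g^2/(2\sigma_R^2)\le\chi$.

If $\sigma_R^2<v$, the state also carries a bit $z$, which is its reward. Let $p=1/(2v)$. The next bit equals $1$ with probability

$$
p+(1-2p)z+\theta\,\mathbf 1\{\text{the key is played}\}.
$$

The optimal value depends only on $z$. Its two values differ by $\Psi=1/(1-\gamma(1-2p))$, which lies in $[v/2,v]$. Choose $\theta=g/(\gamma\Psi)\le8pg\le p/2$. The variance of $V^*$ is at most $\frac32p\Psi^2\le v$. Using $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, the divergence per sample is at most $4\theta^2/p\le\chi$.

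In both cases every non-key action has gap $g$, so losses are at most $B=gH$. Let $T=\lfloor S'A/(16\chi N)\rfloor$.

Condition on all labels, and on all keys except that of label $j$. Let $n_j$ be the number of visits to this label before time $T$. Compare each possible key with the model in which label $j$ has no key. By the chain rule, the $A$ divergences from that model sum to at most $\chi n_j$. By Pinsker's and Jensen's inequalities, a given visit to label $j$ plays the key with probability at most

$$
\frac1A+\sqrt{\frac{\chi n_j}{2A}} .
$$

For the label seen by a given agent at a given time $t<T$, the mean of $n_j$ is at most $1+NT/S'$. Another use of Jensen's inequality bounds the probability of playing the key by $3/4$. Thus $E\Delta_{i,t}\ge g/4$.

If $T\ge2\bar H$, Lemma 10 with $\alpha=1/8$ gives

$$
\mathrm{TCE}_\epsilon\ge NT\epsilon=\Omega(SA\epsilon/\chi)=\Omega\big(SAH^2(v+\sigma_R^2)/\epsilon\big).
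$$

If $T<2\bar H$, then $SA\epsilon/\chi=O(NH\epsilon)=O(NSH)$, and (19) gives the same bound.

Each term in Theorem 3 is therefore forced with constant probability on some instance. Choosing the instance for the larger term proves the theorem. $\square$
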